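\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fh}{\widehat{f}}

\title{\bf Mean Shift Convergence in Euclidean and Directional Product Spaces: A Nearest-Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean shift algorithm locates the modes of a kernel density estimator by repeated local averaging. We give a short, self-contained proof of Zhang and Chen's convergence theorem for this algorithm on a product of two Euclidean spaces or spheres. One identity yields ascent, vanishing steps, and local convergence, for both versions of the algorithm and every choice of factors at once. The claim about vanishing steps turns out to be false as originally stated. It can fail only for the componentwise algorithm with a directional kernel profile that has an affine piece, and we give a counterexample of this kind. All other assertions are proved under the original hypotheses.
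\end{abstract}

\noindent{\it Keywords:} Mean shift, Directional data, Minorize-maximize algorithm, Local convergence.

\section{Introduction}

Many observations combine a direction with a real measurement or with a second direction. Their sample space is a product $\cS_1\times\cS_2$ whose factors are Euclidean spaces or spheres. To find the modes of a kernel density estimator (KDE) on such a space, \citet{ZC} introduced a simultaneous and a componentwise mean shift algorithm. Their Theorem~1 is the basic guarantee for both. It asserts that the estimated density never decreases along the iteration, that the steps tend to zero, and that an isolated mode attracts all nearby starting points.

The original proof expands the density increment once for each algorithm, with separate calculations for the spherical and Euclidean coordinates. It is written for one of the three geometries, and local convergence is outlined with reference to three earlier papers. Its central estimate bounds the increment below by the squared steps times certain coefficients. To conclude that the steps vanish, one needs these coefficients to stay away from zero, which can fail on a sphere.

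In this paper, we do without that estimate. In every geometry, an update moves a coordinate to the point of its factor nearest to a weighted mean of the data. The density increment then splits into three non-negative terms, and it suffices to ask when they vanish.

\medskip
{\bf Main Results}. $\bullet$ We derive the convergence theorem from the single identity \eqref{eq:key}, using only convexity, compactness, and connectedness. No constant is estimated and no outside convergence theorem is used; see Theorem~\ref{thm:main} and Appendix~\ref{app:main}.

$\bullet$ The proof isolates one situation in which the steps might not vanish. We show that they can indeed fail to vanish there, so the original statement needs a correction; see Proposition~\ref{prop:ex} and Appendix~\ref{app:ex}.

\medskip
{\bf Related Work}. Ascent for convex profiles is classically proved with the tangent inequality \citep{CM}, and \citet{ZCdir} carried this out on the sphere. The shortest earlier treatments that we know view Euclidean mean shift as a minorize-maximize (MM) algorithm \citep{FT,Nguyen,YT}. Our identity is this familiar quadratic minorization with its remainder retained. Two further ideas are borrowed from optimization: passing to limits of consecutive iterates \citep{Zangwill,Meyer}, and trapping MM iterates by the connectedness of the surrogate's level sets \citep{JF}.

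These arguments do not settle the product case as they stand. The Euclidean proofs use a strictly concave surrogate, and the usual block MM theorems assume a unique optimizer in each block \citep{RHL,PV}. On a sphere, the surrogate is constant whenever the weighted mean is zero. Our contribution is a short way past this obstacle: the equality case of the tangent inequality replaces uniqueness in general, and connectedness excludes zero means near a mode.

\subsection{Setup and Notation}

Each factor $\cS_j$ is $\R^{D_j}$ or the unit sphere $\Omega_{D_j}\subset\R^{D_j+1}$, with $D_j\ge1$. The data $(X_i,Y_i)\in\cS_1\times\cS_2$, $i=1,\dots,n$, and the bandwidths are arbitrary and fixed. We write $z=(x,y)$ and $z'=(x',y')$ for points of $\cS_1\times\cS_2$, and $\norm{\cdot}$ for the ambient Euclidean norm. A point is \emph{critical} for a function if its Riemannian gradient vanishes there, that is, if its ambient gradient is normal to $\cS_1\times\cS_2$.

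\section{Background}

\subsection{Kernel Density Estimator on $\cS_1\times\cS_2$}

We absorb the bandwidths and normalizing constants into the kernel profiles $k_1,k_2:[0,\infty)\to[0,\infty)$. The KDE then reads
\[
\fh(z)=\sum_{i=1}^n K\big(p_i(z)\big),\qquad K(r,s)=k_1(r)k_2(s),\qquad p_i(z)=\big(\norm{x-X_i}^2,\norm{y-Y_i}^2\big).
\]
This rescaling does not affect the conditions of \citet{ZC}, whose names we keep.

$\bullet$ {\bf (C1)} Each profile is differentiable and strictly decreasing on $[0,\infty)$.

$\bullet$ {\bf (Weak Condition)} Each profile is convex.

$\bullet$ {\bf (Strong Condition)} $K$ is jointly convex.

\noindent Under (C1) the profiles are positive, so the Strong Condition implies the Weak Condition. Under (C1) and the Weak Condition, $k_1'$ and $k_2'$ are negative and continuous.

\subsection{Local Means and the Gradient}

Define positive continuous weights by $(a_i(z),b_i(z))=-\nabla K(p_i(z))$. Their totals and the \emph{local means} at $z$ are
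\[
A=\sum_i a_i,\qquad B=\sum_i b_i,\qquad \bar x=\frac1A\sum_i a_iX_i,\qquad \bar y=\frac1B\sum_i b_iY_i .
\]
These are continuous functions of $z$, and the chain rule gives
\begin{equation}\label{eq:grad}
\nabla\fh(z)=2\big(A(\bar x-x),\,B(\bar y-y)\big).
\end{equation}

\section{Mean Shift Algorithm on $\cS_1\times\cS_2$}

\subsection{The Two Versions and Their Convergence}

To \emph{update} $x$ is to replace it by the point of $\cS_1$ nearest to $\bar x$. This point is $\bar x$ in a Euclidean space and $\bar x/\norm{\bar x}$ on a sphere. It is unique unless $\cS_1$ is a sphere and $\bar x=0$. In that case the original algorithm is undefined, and we leave $x$ unchanged. Updates of $y$ are defined in the same way. The iterate $z^{(t+1)}$ is obtained from $z^{(t)}$ by one or two \emph{moves}.

$\bullet$ {\bf Version A (simultaneous)}. One move updates both coordinates.

$\bullet$ {\bf Version B (componentwise)}. One move updates $x$. A second move updates $y$, with weights computed at the new point.

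For a given run, we call $\cS_j$ \emph{degenerate} if all three of the following hold: $\cS_j$ is a sphere, $k_j$ is affine on an interval of positive length, and the local means used to update this factor have a subsequence tending to $0$.

\begin{theorem}[Theorem 1 of \citealp{ZC}, with (c) corrected]\label{thm:main}
Assume (C1).

(a) Under the Weak Condition, $\fh(z^{(t)})$ is non-decreasing and convergent for Version B.

(b) Under the Strong Condition, the same holds for both versions.

(c) In the setting of (b), $\norm{z^{(t+1)}-z^{(t)}}\to0$. In the setting of (a), this holds unless a factor is degenerate.

(d) In either setting, let $m$ be a local maximizer and an isolated critical point of $\fh$. Then $z^{(t)}\to m$ whenever $z^{(0)}$ is sufficiently close to $m$.
\end{theorem}

\begin{remark}
\citet{ZC} define a local mode as a critical point with negative definite Riemannian Hessian. Every such point satisfies the hypothesis of (d), which itself involves no second derivatives. Isolation among critical points is also the property used in their proof, and Remark~\ref{rem:sharp} shows that it is necessary.
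\end{remark}

\subsection{Vanishing Steps: A Pitfall}

The original part (c) has no exception. Its proof bounds the gain from a spherical update below by $A\norm{\bar x}\,\norm{x^{(t+1)}-x^{(t)}}^2$ and notes that the coefficient is positive. However, $\norm{\bar x}$ may be positive at every iteration and still tend to zero.

\begin{proposition}\label{prop:ex}
There are twelve observations in $\Omega_1\times\R$, profiles satisfying (C1) and the Weak Condition, and a run of Version B in which no local mean $\bar x$ is zero and $\norm{x^{(t+1)}-x^{(t)}}=2$ for all $t\ge1$.
\end{proposition}

The exception does not arise for strictly convex directional profiles, such as the von Mises profile. Nor does it arise when the spherical local means stay away from zero, which is the case covered by the original argument.

\section{Conclusion and Future Work}

Viewing each update as a nearest-point projection gives one convergence proof for both algorithms and all three geometries. We have not addressed the separate results of \citet{ZC} on linear rates and on the subspace constrained algorithm; see \citet{Qiao} for recent work on the latter. Theorem~\ref{thm:main} is deterministic, like the original, and Proposition~\ref{prop:ex} uses a specially balanced sample. We leave open whether the exception in (c) can be dropped for almost every sample.

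\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $R$ be the total error made in replacing $K$ by its tangent planes:
\[
R(z,z')=\sum_{i=1}^n\Big[K(p_i(z'))-K(p_i(z))-\nabla K(p_i(z))\cdot\big(p_i(z')-p_i(z)\big)\Big].
\]
Every summand is non-negative under the Strong Condition. The same is true under the Weak Condition if $x'=x$ or $y'=y$. Since $\sum_i a_i\norm{u-X_i}^2-A\norm{u-\bar x}^2$ does not depend on $u$, and likewise for the second factor, we have
\begin{equation}\label{eq:key}
\fh(z')-\fh(z)=A\big(\norm{x-\bar x}^2-\norm{x'-\bar x}^2\big)+B\big(\norm{y-\bar y}^2-\norm{y'-\bar y}^2\big)+R(z,z')
\end{equation}
for all $z,z'$, with $A,B,\bar x,\bar y$ evaluated at $z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w_0=z^{(0)},w_1,w_2,\dots$ be the points visited by successive moves. This sequence is bounded, because an updated coordinate lies on a sphere or in the convex hull of the data.

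\medskip
{\bf (a) and (b).} For a move from $z$ to $z'$, all three terms in \eqref{eq:key} are non-negative, and one of the first two is positive if $z'\neq z$. Hence $\fh(w_\ell)$ is non-decreasing. It is at most $nK(0,0)$, so it has a limit $f^*$.

\medskip
{\bf Limit pairs.} Call $(z,z')$ a \emph{limit pair} if it is the limit of $(w_\ell,w_{\ell+1})$ along a subsequence of moves that update the same coordinates. By continuity, the three terms in \eqref{eq:key} are still non-negative. Their sum is $f^*-f^*=0$, so all three vanish. If the moves update $x$, then $x'$ is a nearest point to $\bar x$ by continuity, and so is $x$ because the first term vanishes. Thus
\begin{equation}\label{eq:lim}
x\text{ is a point of }\cS_1\text{ nearest to }\bar x,\quad\text{and }x'=x\text{ unless }\cS_1\text{ is a sphere and }\bar x=0.
\end{equation}
The same holds for $y$ if the moves update $y$.

\medskip
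{\bf (c).} Suppose that the steps do not tend to zero. By boundedness, there is a limit pair with $z'\ne z$. We show that a factor is degenerate.

The two coordinates cannot both differ. If they did, we would be running Version A on two spheres with $\bar x=0$ and $\bar y=0$, by \eqref{eq:lim}. Then \eqref{eq:key} would give $\fh\ge\fh(z)=f^*$ everywhere. No move could increase $\fh$, so the sequence would be constant.

So let $x'\ne x$ and $y'=y$, the other case being symmetric. By \eqref{eq:lim}, $\cS_1$ is a sphere and $\bar x=0$. Once the first coordinate of $w_\ell$ has changed, it stays in the linear span of the $X_i$. This span therefore contains $x'-x\neq0$, so $x'\cdot X_i\ne x\cdot X_i$ for some $i$. Equivalently, $r'=\norm{x'-X_i}^2$ differs from $r=\norm{x-X_i}^2$. But $R(z,z')=0$ forces
\[
k_1(r')=k_1(r)+k_1'(r)(r'-r).
\]
Hence the convex function $k_1$ is affine between $r$ and $r'$, and $\cS_1$ is degenerate.

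Under the Strong Condition, a profile has no affine piece. Indeed, suppose that $k_1$ is affine on $[p,q]$ with $0<p<q$. Then $K$ minus its tangent plane at $(p,1)$ is non-negative and vanishes at the interior point $(q,1)$, so its $s$-derivative vanishes there. This says that $k_1(q)k_2'(1)=k_1(p)k_2'(1)$, which is impossible since $k_2'(1)<0$ and $k_1(q)<k_1(p)$.

\medskip
{\bf (d).} Choose $\delta\in(0,1)$ such that, within distance $2\delta$ of $m$, we have $\fh\le\fh(m)$ and there is no other critical point. Then $\fh<\fh(m)$ at distance exactly $\delta$, since a point of equality would be a local maximizer and hence critical. By compactness, there is $c<\fh(m)$ with $\fh<c$ at distance $\delta$. The set
\[
U=\big\{z\in\cS_1\times\cS_2:\norm{z-m}\le\delta,\ \fh(z)\ge c\big\}
\]
is a compact neighborhood of $m$, and
\begin{equation}\label{eq:trap}
\text{a connected set that meets }U\text{ and on which }\fh\ge c\text{ is contained in }U.
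\end{equation}

For $z\in U$, put $C_1=\{u\in\cS_1:\norm{u-\bar x}\le\norm{x-\bar x}\}$ and define $C_2$ likewise. Each is a ball or a spherical cap, and so is connected. By \eqref{eq:key} and \eqref{eq:trap}, $U$ contains $C_1\times\{y\}$ and $\{x\}\times C_2$, and also $C_1\times C_2$ under the Strong Condition. This has two consequences. First, no move leaves $U$. Second, no spherical local mean vanishes on $U$, since $C_j$ would then be a whole unit sphere, whereas $U$ has diameter less than $2$.

Now let $z^{(0)}\in U$, and let $z\in U$ be any subsequential limit of $z^{(t)}$. Along a further subsequence, the next move gives a limit pair $(z,z')$, and $z'=z$ by \eqref{eq:lim}. For Version B, the same argument then applies to the move after that. So in both versions, $x$ and $y$ are the nearest points to $\bar x$ and $\bar y$. The vectors $\bar x-x$ and $\bar y-y$ are therefore normal to their factors, and $z$ is critical by \eqref{eq:grad}. Hence $z=m$. Since $U$ is compact, $z^{(t)}\to m$.
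\end{proof}

\begin{remark}\label{rem:sharp}
A neighborhood $U$ satisfying \eqref{eq:trap}, with diameter less than $2$, exists around any strict local maximizer $m$. At a critical point $z\in U$, we have $\bar x=x$ if $\cS_1$ is Euclidean and $\bar x=\lambda x$ if it is a sphere. Here $\lambda>0$, since otherwise $C_1$ would be the whole sphere. The same holds for $y$, so the algorithm fixes $z$. Thus $m$ can attract a whole neighborhood only if it is an isolated critical point.
\end{remark}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

We build two groups of observations whose pulls on $x$ cancel exactly, and then perturb $k_2$ so that they prevail in turn.

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Fix $e\in\Omega_1$. Take six observations with $X_i=e$ and $Y_i=0,0,7,7,-7,-7$, and six with $X_i=-e$ and $Y_i=\pm3,\pm5,\pm8$. These lists form a classical Prouhet--Tarry--Escott pair: in each group, the sums of $Y_i^d$ for $d=0,1,2,3,4$ are $6,\,0,\,196,\,0,\,9604$. Put
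\[
k_1(r)=\begin{cases}5-r,& r\le4,\\ e^{4-r},& r>4,\end{cases}
\qquad
k(s)=\begin{cases}(100-s)^2,& s\le98,\\ 4e^{98-s},& s>98.\end{cases}
\]
Both functions are positive, differentiable, strictly decreasing, and convex. For $0<y\le1$ we have $(y-Y_i)^2\le81$, so the power sums show that the two groups have the same value of $\sum k((y-Y_i)^2)$. They also show that, in each group,
\begin{equation}\label{eq:sums}
-\sum k'\big((y-Y_i)^2\big)=4(202-3y^2),\qquad -\sum Y_i\,k'\big((y-Y_i)^2\big)=784\,y .
\end{equation}

Let $u_0=1$ and $u_{t+1}=196u_t/(202-3u_t^2)$, so that $0<u_{t+1}\le\frac{196}{199}u_t$. Choose smooth functions $\beta_t$ supported in pairwise disjoint compact subintervals of $(0,2)$, with $\beta_t=1$ near $u_t^2$. Choose $\varepsilon_t>0$ with $\sum_t\varepsilon_t\norm{\beta_t}_{C^2}\le1$, and set
\[
k_2=k+\psi,\qquad \psi=\sum_{t\ge0}(-1)^t\varepsilon_t\beta_t .
\]
The function $\psi$ is $C^2$ and vanishes on $[2,\infty)$. On $[0,2]$ we have $k_2>0$, $k_2'<0$, and $k_2''\ge1$. Hence $k_1,k_2$ satisfy (C1) and the Weak Condition. Their exponential tails allow them to be normalized, which does not change the algorithm.

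Start Version B at $(e,u_0)$, and suppose inductively that $y^{(t)}=u_t$. The perturbation affects only the two observations with $Y_i=0$, since $(u_t-Y_i)^2\ge4$ for the others. As $k_1'=-1$ on $[0,4]$, the update of $x$ uses
\[
A\bar x=\sum_{i=1}^{12}k_2\big((u_t-Y_i)^2\big)X_i=2\psi(u_t^2)\,e=2(-1)^t\varepsilon_t\,e\ne0 .
\]
Thus $x^{(t+1)}=(-1)^te$. In the update of $y$, the perturbation has no effect because $\psi'(u_t^2)=0$. The factor $k_1(\norm{x^{(t+1)}-X_i}^2)$ is constant within each group, so \eqref{eq:sums} gives $y^{(t+1)}=u_{t+1}$. This completes the induction, and $\norm{x^{(t+1)}-x^{(t)}}=2$ for every $t\ge1$.
\end{proof}

\end{document}
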